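# Wasserstein Robust Programs with Infinitely Many Constraints: Necessary Radii and Local Minimax Optimality at Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard guarantee in Wasserstein distributionally robust optimization uses a ball large enough to contain the true distribution. Its radius decays slowly in high dimension and is often regarded as too conservative. We prove two converse results for convex programs with countably many expectation constraints. Both concern the worst case over problems, and both hold for every order $p\geqslant1$, every sample size and every distribution with a finite $p$-th moment.

First, any radius that keeps the robust solution feasible with a given confidence is at least half the radius that covers the true distribution with that confidence. Second, for constraints that are Lipschitz in the Wasserstein distance and satisfy a Slater condition, the local minimax error has the order of the expected Wasserstein distance between the empirical and true distributions. The robust model attains this order, and no other method improves on it. The constants depend only on $p$ and the confidence level. The lower bound extends to every countable symmetric class of constraint functions with finite expected sampling error.

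**Keywords** Distributionally robust optimization · Wasserstein distance · Semi-infinite programming · Local minimax optimality · Majorizing measures

**Mathematics Subject Classification** 90C15 · 90C34 · 62C20

## 1 Introduction

Stochastic programs have infinitely many constraints when a decision must be acceptable under a whole family of criteria. Examples include stochastic dominance [1] and preferences described by a set of scalarizations [2]. When only $N$ samples of the random vector are available, one can impose each constraint for all distributions in a Wasserstein ball around the empirical distribution.

Mohajerin Esfahani and Kuhn [3] analyzed this construction for an uncertain objective. Mei, Chen, Ji, Xu and Liu [4] studied its almost sure convergence for countably many constraints and any order $p$. Both papers use the concentration inequality of [5] to make the ball cover the true distribution. In dimension $m>2p$, this covering radius has order $N^{-1/m}$.

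Much later work aims to avoid that rate. Radii of order about $N^{-1/2}$ were justified asymptotically in [6], and for finite samples in [7] under bounds on the complexity of the loss class. Guarantees without remainder terms were obtained in [8,9] under entropy and nondegeneracy conditions. These results leave two questions open for the model of [4], whose constraint family is arbitrary. Does the ball have to cover the true distribution? And can a different use of the same data give a faster rate?

Several kinds of optimality results are known. Relative entropy balls are optimal in a large deviations sense [10]. Local minimax risks for linear stochastic optimization are studied in [11], and oracle lower bounds for finitely many noisy constraints in [12].

The results closest to ours concern the estimation of a Wasserstein distance, which by duality amounts to solving a semi-infinite linear program. Liang [13] and Niles-Weed and Rigollet [14] gave worst-case lower bounds on the cube, the stronger being $(N\log N)^{-1/m}$ for $m>2p$. In Euclidean Gaussian models, the worst-case rate for testing a convex hypothesis was found up to logarithms in [15]. Sharp bounds for smooth functionals appear in [16], whose authors note that their lower bound could not be extended to general norms.

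We answer both questions separately at each distribution. Let $\rho_N(P)$ be the expected $p$-Wasserstein distance between $P$ and its empirical distribution. Our results differ from the earlier ones in three respects.

1. **The covering radius is necessary up to a factor of two** (Theorem 1). Given $P$ and positive radii decreasing to zero, we construct one linear program with two variables and countably many Lipschitz constraints. Almost surely, for all large $N$, its robust solution is infeasible whenever the empirical distribution is more than two radii away from $P$.

2. **No method is more accurate** (Theorem 3, the main result). Consider distributions within distance $\rho_N(P_0)$ of any given $P_0$, and convex problems with a Slater point whose expected constraints are Lipschitz in the Wasserstein distance there. The minimax error has order $\rho_N(P_0)$, and the robust model attains it. There is no logarithmic gap, and the constants do not depend on $P_0$, $m$ or $N$.

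3. **The lower bound is not specific to transport** (Theorem 2). For a countable symmetric class of functions with finite expected sampling error, solving one-variable programs built from that class is locally as hard as estimating all its expectations.

The main step is to delete constraints so that a violation stands out from the ordinary fluctuation of those that remain, while staying invisible in the data. The idea that a sparse random family is hard to test goes back to [17]. To apply it at all scales at once, we combine Talagrand's majorizing measure theorem [18] with soft covering from information theory [19,20].

Throughout, $\Xi\subset\mathbb R^m$ is closed and $\|\cdot\|$ is a norm. The set $\mathcal P_p(\Xi)$ consists of the distributions on $\Xi$ with a finite $p$-th moment. We write $Qh$ for $\mathrm E_Q[h(\xi)]$, $x^+$ for the coordinatewise positive part, and $\mathrm{TV}$ for total variation distance. A tilde marks a quantity computed from the sample.

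## 2 The Robust Model and a Dual Description of Wasserstein Distance

The true problem is

$$
\text{(SP)}\qquad \min_{z\in Z_0} f(z)\quad\text{s.t.}\quad \mathrm E_P[h(\eta,z,\xi)]\leqslant0,\quad\forall\eta\in\Gamma,
$$

where $Z_0\subset\mathbb R^n$ is compact, $f$ is continuous and $\Gamma$ is countable. Its optimal value is $J^*(P)$. An expected cost can be moved into the constraints by adding one variable.

**Definition 1** For $p\geqslant1$ and $Q,P\in\mathcal P_p(\Xi)$, the number $W_p^p(Q,P)$ is the infimum of $\mathrm E\|\xi-\xi'\|^p$ over couplings of $\xi\sim Q$ and $\xi'\sim P$. We write $\mathcal B(P,r)=\{Q\in\mathcal P_p(\Xi):W_p(Q,P)\leqslant r\}$.

Call $(\varphi,\psi)$ a *dual pair* if both functions are bounded and Lipschitz and $\varphi(x)-\psi(y)\leqslant\|x-y\|^p$ on $\Xi^2$. Kantorovich duality states that

$$
W_p^p(Q,P)=\sup\{Q\varphi-P\psi:(\varphi,\psi)\text{ is a dual pair}\}.\tag{1}
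$$

See [21, Theorem 5.10] for bounded continuous pairs; monotone approximation gives the Lipschitz version. In particular, $W_p^p$ is jointly convex.

Let $\widetilde P_N$ be the empirical distribution of $N$ i.i.d. samples from $P$, and put

$$
\rho_N(P)=\mathrm E\,W_p(\widetilde P_N,P),\qquad \widetilde{\mathcal Q}_N=\mathcal B(\widetilde P_N,\epsilon_N).
$$

The robust problem of [4] is

$$
\text{(RP)}\qquad \min_{z\in Z_0} f(z)\quad\text{s.t.}\quad \sup_{Q\in\widetilde{\mathcal Q}_N}\mathrm E_Q[h(\eta,z,\xi)]\leqslant0,\quad\forall\eta\in\Gamma.
$$

Its optimal value is $\widetilde J_N^*$. We measure the regularity of constraints as follows.

**Definition 2** For $r>0$, the class $\mathcal L(P_0,r)$ consists of the continuous functions $h$ with $h(\xi)=O(1+\|\xi\|^p)$ such that

$$
|Qh-Q'h|\leqslant W_p(Q,Q'),\qquad\forall Q,Q'\in\mathcal B(P_0,r).
$$

This class contains all 1-Lipschitz functions. For $p=1$ it contains no others, by part (i) below. For $p>1$ it replaces the Hölder condition of exponent $p$ in [4], which on a convex support admits only constants.

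**Lemma 1** *Let $P_0\in\mathcal P_p(\Xi)$ and $r>0$.*

*(i) If $h\in\mathcal L(P_0,r)$ and $L\geqslant1$, then $|Qh-Q'h|\leqslant L^{p-1}W_p(Q,Q')$ on $\mathcal B(P_0,Lr)$.*

*(ii) There is $a_p>0$, depending only on $p$, such that for every $Q\in\mathcal P_p(\Xi)$ some bounded $h\in\mathcal L(P_0,r)$ satisfies*

$$
Qh-P_0h\geqslant a_p\,s\min\{1,s/r\}^{p-1},\qquad s=W_p(Q,P_0).\tag{2}
$$

*Proof* (i) Put $\lambda=L^{-p}$. By convexity, $(1-\lambda)P_0+\lambda Q$ and $(1-\lambda)P_0+\lambda Q'$ lie in $\mathcal B(P_0,r)$, at distance at most $\lambda^{1/p}W_p(Q,Q')$. Apply Definition 2 and divide by $\lambda$.

(ii) Assume $s>0$, and put $M=(P_0+Q)/2$ and $k_p=(1-2^{-1/p})^p$. Since $W_p(M,Q)\leqslant2^{-1/p}s$, we have $W_p^p(M,P_0)\geqslant k_ps^p$. By (1), some dual pair satisfies

$$
k_ps^p\leqslant2(M\varphi-P_0\psi)=(Q\varphi-P_0\psi)-P_0U,\qquad U:=\psi-\varphi\geqslant0.
$$

As $Q\varphi-P_0\psi\leqslant s^p$, it follows that

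$$
Q\varphi-P_0\psi\geqslant k_ps^p,\qquad P_0U\leqslant s^p.\tag{3}
$$

Define $\chi(x)=\max_{x'\in\Xi}\{\varphi(x')-2^p\|x-x'\|^p\}$, so that $\varphi\leqslant\chi\leqslant\psi$. If $x'$ attains this maximum, then for all $y\in\Xi$,

$$
\varphi(y)-2^p\|x-y\|^p\leqslant\chi(x)\leqslant\psi(y)+2^{p-1}\|x-y\|^p-2^{p-1}\|x-x'\|^p.
$$

Hence $\|x-x'\|^p\leqslant U(y)+3\|x-y\|^p$, and therefore

$$
\|x-x'\|\leqslant u(x):=\inf_{y\in\Xi}\{U(y)^{1/p}+3\|x-y\|\}.
$$

Using $x'$ as a candidate in the definition of $\chi(y)$ gives

$$
\chi(x)-\chi(y)\leqslant p2^p\big(u(x)+\|x-y\|\big)^{p-1}\|x-y\|.\tag{4}
$$

The function $u$ is 3-Lipschitz and $P_0u^p\leqslant s^p$. Thus $(Q'u^p)^{1/p}\leqslant4s$ for $Q'\in\mathcal B(P_0,s)$. Integrating (4) against an optimal coupling of $Q',Q''\in\mathcal B(P_0,s)$ and using Hölder's inequality, we get

$$
Q'\chi-Q''\chi\leqslant p2^p(6s)^{p-1}W_p(Q',Q'').
$$

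So $h=\chi/(p2^p(6s)^{p-1})$ belongs to $\mathcal L(P_0,s)$. By (3), $Qh-P_0h\geqslant a_ps$ with $a_p=k_p/(p2^p6^{p-1})$. If $r\leqslant s$, this $h$ proves (2). If $r>s$, use $(s/r)^{p-1}h$ and part (i). ∎

Part (ii) is related to the comparison of $W_2$ with a negative Sobolev norm [22], but it needs no density assumption.

## 3 Optimality Properties

### 3.1 Necessity of the Covering Radius

Call (SP) *elementary* if it has the following form:

- $Z_0=[0,4]^2$, $f(z)=z_1+z_2$, and $\Gamma$ is countable and compact.
- $h(\eta,z,\xi)=a_\eta^{\mathrm T}z+u_\eta(\xi)$ is continuous in $\eta$, with $\|a_\eta\|_\infty\leqslant1$ and $u_\eta$ bounded and 1-Lipschitz.
- Some point of $Z_0$ satisfies $h(\eta,z,\xi)\leqslant-1$ for all $\eta$ and $\xi$.
- (RP) always has a unique solution $\widetilde z_N$.

Below, feasibility of $\widetilde z_N$ means feasibility for (SP).

**Theorem 1** (*Necessary radius*) *Let $p\geqslant1$ and $P\in\mathcal P_p(\Xi)$.*

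*(i) For every $N$ and $\epsilon_N\geqslant0$,*

$$
P^N\{W_p(\widetilde P_N,P)>2\epsilon_N\}\leqslant\sup P^N\{\widetilde z_N\text{ is infeasible}\}\leqslant P^N\{W_p(\widetilde P_N,P)>\epsilon_N\},
$$

*where the supremum is over elementary problems.*

*(ii) Let $\epsilon_N>0$ be nonincreasing and tend to zero. There is one elementary problem such that, almost surely and for all large $N$, the solution $\widetilde z_N$ is infeasible whenever $W_p(\widetilde P_N,P)>2\epsilon_N$.*

*Proof* The upper bound holds because $P\in\widetilde{\mathcal Q}_N$ implies feasibility. For the lower bounds, one group of constraints will detect a direction in which the sample is misleading. It will steer the solution to a place where a second constraint is underestimated.

*Construction.* Take dual pairs $(\varphi_k,\psi_k)$, numbers $e_k\geqslant0$ and numbers $\zeta_k\in(0,1]$, for $k\geqslant1$, all to be chosen later. Put

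$$
\bar\varphi_k=\varphi_k-P\psi_k-(2e_k)^p,\qquad\bar\psi_k=\psi_k-P\psi_k,\qquad\widetilde s_{k,N}=\sup_{Q\in\widetilde{\mathcal Q}_N}Q\bar\varphi_k.
$$

The last quantity is measurable by the dual formula for worst-case expectations [23]. Two members of the ball are at most $2\epsilon_N$ apart, so (1) gives

$$
\inf_{Q\in\widetilde{\mathcal Q}_N}Q\bar\psi_k\geqslant\widetilde s_{k,N}\qquad\text{if }\epsilon_N\leqslant e_k.\tag{5}
$$

Let $C_k\geqslant1$ bound the supremum norms and Lipschitz constants of $\bar\varphi_k$ and $\bar\psi_k$. Starting from $\omega_1=1/C_1$, define

$$
c_k=\frac{\omega_k\zeta_k}2,\qquad\omega_{k+1}=\frac{c_k}{2C_{k+1}},\qquad\omega_k'=\frac{2^{-k-2}c_k}{C_k},\qquad\ell_k(x)=\sum_{j\geqslant k}2^{-j}(x-c_j).
$$

The sequence $c_k$ decreases to zero. The constraints are

$$
\mathrm E[\omega_k\bar\varphi_k(\xi)]\leqslant z_1,\qquad \ell_k(z_1)-\mathrm E[\omega_k'\bar\psi_k(\xi)]\leqslant z_2,\qquad k\geqslant1,\tag{6}
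$$

together with their limits $0\leqslant z_1$ and $0\leqslant z_2$, indexed by $k=\infty$.

The point $(2,4)$ has slack at least one. Each $\ell_k$ is nondecreasing, so the unique solution of (RP) is obtained by making first $z_1$ and then $z_2$ as small as the constraints allow. The problem is therefore elementary.

*Claim.* Suppose that $k$ is the first index with $\widetilde s_{k,N}>0$, and that $\widetilde s_{k,N}\geqslant\zeta_k$ and $\epsilon_N\leqslant e_k$. Then $\widetilde z_N$ is infeasible.

Indeed, later indices ask for at most $c_k/2$ in the first group of (6). The first coordinate of $\widetilde z_N$ is thus $x=\omega_k\widetilde s_{k,N}\geqslant2c_k$. Also $x\leqslant c_l/2$ for $l<k$. Consequently,

$$
\ell_k(x)-\ell_l(x)\geqslant2^{-l-1}c_l\quad(l<k),\qquad \ell_k(x)-\ell_l(x)\geqslant2^{-k}c_k\quad(k<l\leqslant\infty),
$$

where $\ell_\infty=0$. Since $|\omega_l'\bar\psi_l|\leqslant2^{-l-2}c_l$, each index $l\ne k$ in the second group asks for at most $\ell_k(x)-2^{-k-2}c_k$. By (5), index $k$ also asks for strictly less than $\ell_k(x)$. Hence the second coordinate of $\widetilde z_N$ is less than $\ell_k(x)$. The true $k$-th constraint is $z_2\geqslant\ell_k(z_1)$, which proves the claim.

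*Part (i).* The space $\mathcal P_p(\Xi)$ is separable. By the Lindelöf property, countably many dual pairs suffice in (1) for all $Q$ simultaneously. Use these pairs with $e_k=\epsilon_N$. If $W_p(\widetilde P_N,P)>2\epsilon_N$, some $\widetilde s_{k,N}$ is positive. Given $\tau>0$, choose $\zeta_k$ with

$$
P^N\{0<\widetilde s_{k,N}<\zeta_k\}\leqslant\tau2^{-k}.
$$

The claim gives the lower bound up to $\tau$, and $\tau$ is arbitrary.

*Part (ii).* For each $N$, take a finite nonempty block of those pairs, with $e_k=\epsilon_N$. Make it large enough that, outside an event of probability $2^{-N}$, the inequality $W_p(\widetilde P_N,P)>2\epsilon_N$ forces $\widetilde s_{k,N}>0$ for some $k$ in the block. List the blocks in order.

Almost surely $W_p(\widetilde P_N,P)\to0$, so $\widetilde s_{k,N}\to P\bar\varphi_k<0$ for each $k$. Each index is therefore positive for only finitely many $N$, and we can choose $\zeta_k$ with

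$$
P^\infty\{0<\widetilde s_{k,N}<\zeta_k\text{ for some }N\}\leqslant2^{-k}.
$$

By the Borel–Cantelli lemma, almost surely and for all large $N$, no index satisfies $0<\widetilde s_{k,N}<\zeta_k$ and the exceptional event of block $N$ does not occur. If then $W_p(\widetilde P_N,P)>2\epsilon_N$, the first positive index lies in a block $N'\leqslant N$. It has $e_k=\epsilon_{N'}\geqslant\epsilon_N$, so the claim applies. ∎

Theorem 1 concerns exact feasibility, and the violations it produces can be very small. We next bound the size of the error, for every method.

### 3.2 A Lower Bound for Symmetric Classes of Constraints

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, with law $\mu$. For $\theta>0$, let $Y_1,\dots,Y_d$ be conditionally independent Poisson variables with means $\theta(1+G_i^+)$. These will be the sample counts at $d$ atoms with random weights.

Let $\Lambda$ be the law of $Y$, and let $\Lambda_\nu$ be its law when $G$ has distribution $\nu$. If $\mu(B)>0$, let $q_B$ be the density of $\Lambda_{\mu(\cdot|B)}$ with respect to $\Lambda$.

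The first lemma says that the counts reveal little about a rare event. It is a hypercontractive estimate of the kind studied in [24].

**Lemma 2** *For every $b\geqslant2$ there is $\theta>0$ such that, for all $d$ and all Borel sets $B$ of positive measure,*

$$
\|q_B\|_{L^2(\Lambda)}^2\leqslant\mu(B)^{-2/b}.
$$

*Proof* Put $\mathcal Ku(x)=\mathrm E[u(Y)\mid G=x]$. We show that $\|\mathcal Ku\|_{L^b(\mu)}\leqslant\|u\|_{L^2(\Lambda)}$.

First let $d=1$, and let $\Pi_x$ be the Poisson law with mean $\theta(1+x^+)$. Then $\Lambda\geqslant\Pi_0/2$, and the $\chi^2$-divergence of $\Pi_x$ from $\Pi_0$ is $e^{\theta(x^+)^2}-1$. By the Cauchy–Schwarz inequality,

$$
|\mathcal Ku(x)-\mathcal Ku(0)|\leqslant\sqrt2\,(e^{\theta x^2}-1)^{1/2}\|u\|_2.
$$

If $\Lambda u=0$, then $\mathcal Ku$ has mean zero, so

$$
\|\mathcal Ku\|_b\leqslant2\sqrt2\,\big\|(e^{\theta G^2}-1)^{1/2}\big\|_b\,\|u\|_2\leqslant(b-1)^{-1/2}\|u\|_2.
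$$

The last inequality holds for small $\theta$ by dominated convergence. For a constant $a$ and a centered variable $Z$, one has $\|a+Z\|_b^2\leqslant a^2+(b-1)\|Z\|_b^2$ [25, Proposition 2.1]. Splitting $u$ into its mean and its centered part proves the bound for $d=1$.

Since $b\geqslant2$, Minkowski's integral inequality extends the bound to products, one coordinate at a time. Finally, Hölder's inequality gives

$$
\|q_B\|_2^2=\mathrm E[\mathcal Kq_B(G)\mid G\in B]\leqslant\mu(B)^{-1/b}\|q_B\|_2.
$$

This proves the lemma, as $q_B$ is bounded. ∎

For $T\subset\mathbb R^d$, write $\mathcal G(T)=\mathrm E\sup_{t\in T}\langle t,G\rangle$. A sequence of successively finer partitions $\mathcal A_j$ of a finite set $T$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_j|\leqslant2^{2^j}$. With $A_j(t)$ the cell containing $t$, put

$$
\gamma_2(T)=\inf_{(\mathcal A_j)}\ \max_{t\in T}\sum_{j\geqslant0}2^{j/2}\operatorname{diam}A_j(t),
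$$

where diameters are Euclidean. The majorizing measure theorem [18] gives a universal constant $C_0$ such that

$$
C_0^{-1}\gamma_2(T)\leqslant\mathcal G(T)\leqslant C_0\gamma_2(T).\tag{7}
$$

**Lemma 3** (*Thinning*) *For $\alpha,\kappa,\tau\in(0,1)$ there is $\theta>0$ with the following property in every dimension $d$. Let $T\subset\mathbb R^d$ be finite, let $A\subset\mathbb R^d$ be Borel with $\mu(A)\geqslant\alpha$, and let $X:A\to T$ be Borel. Then there are $T'\subset T$ and a distribution $\nu$ on $X^{-1}(T')$ such that*

$$
\mathcal G(T')\leqslant\kappa\,\mathcal G(T),\qquad\mathrm{TV}(\Lambda_\nu,\Lambda)\leqslant\tau.
$$

*Proof* Choose positive integers $s$ and $k_0$ with

$$
2C_0^22^{-s/2}\leqslant\kappa,\qquad2^{-2^{k_0}}\leqslant\alpha,\qquad\sum_{k>k_0}2^{-2^{k-3}}\leqslant\tau.
$$

Put $n_k=2^{2^{s+k}}$. Choose $b\geqslant2^{s+4}$ with $n_{k_0}^{4/b}-1\leqslant\tau^2$, and take $\theta$ from Lemma 2.

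Fix an admissible sequence attaining $\gamma_2(T)$ within a factor of two. Since $T$ is finite, $\mathcal A_{s+k_1}$ consists of singletons for some $k_1>k_0$. Let $\mathcal E_k$ consist of the preimages under $X$ of the cells of $\mathcal A_{s+k}$, omitting null sets. Thus $|\mathcal E_k|\leqslant n_k$.

We build a random tree whose nodes at level $k$ carry labels in $\mathcal E_k$. The root, at level $k_0$, carries a set $B_0$ of largest measure. Then $\mu(B_0)\geqslant\alpha/n_{k_0}\geqslant n_{k_0}^{-2}$, and Lemma 2 gives

$$
\|q_{B_0}-1\|_1\leqslant(n_{k_0}^{4/b}-1)^{1/2}\leqslant\tau.\tag{8}
$$

For $k_0<k\leqslant k_1$, each node at level $k-1$ receives $M_k=2^{2^{k-1}}$ children. If its label is $B$, their labels are drawn independently, with probability $\mu(B')/\mu(B)$ for each $B'\in\mathcal E_k$ contained in $B$.

Let $q^{(k)}$ be the average of $q_B$ over the nodes at level $k$. Given a parent's label $B$, the density attached to a child has mean $q_B$. Unconditionally, a label at level $k$ equals $B'\subset B_0$ with probability $\mu(B')/\mu(B_0)$. By Lemma 2 and concavity,

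$$
\mathrm E\|q_{B'}\|_2^2\leqslant\big(\mathrm E\,\mu(B')^{-1}\big)^{2/b}\leqslant\Big(\frac{n_k}{\mu(B_0)}\Big)^{2/b}\leqslant n_k^{4/b}\leqslant2^{2^{k-2}}.
$$

Apply the variance bound for an average of $M_k$ independent terms to each parent. This yields

$$
\mathrm E\|q^{(k)}-q^{(k-1)}\|_1\leqslant\big(2^{2^{k-2}}/M_k\big)^{1/2}=2^{-2^{k-3}}.
$$

Together with (8), it shows that some tree has $\|q^{(k_1)}-1\|_1\leqslant2\tau$. Fix that tree. Let $\nu$ be the average of $\mu(\cdot|B)$ over its leaves, and let $T'$ be the set of values of $X$ on their labels. Then $\mathrm{TV}(\Lambda_\nu,\Lambda)\leqslant\tau$.

The set $T'$ meets one cell of $\mathcal A_{s+k}$ if $k\leqslant k_0$, and at most $\prod_{i=k_0+1}^kM_i\leqslant2^{2^k}$ cells otherwise. So the restrictions of $\mathcal A_{s+k}$, $k\geqslant0$, form an admissible sequence for $T'$. The shift by $s$ gives $\gamma_2(T')\leqslant2\cdot2^{-s/2}\gamma_2(T)$, and (7) completes the proof. ∎

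For a class $\mathcal H=-\mathcal H$ and a signed measure $\sigma$, write $\|\sigma\|_{\mathcal H}=\sup_{h\in\mathcal H}\sigma h$.

**Theorem 2** (*Local lower bound*) *For every $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. Let $\mathcal H=-\mathcal H$ be a countable class of real $P_0$-integrable Borel functions. Suppose that, for samples from $P_0$,*

$$
0<r\leqslant R_N:=\mathrm E\|\widetilde P_N-P_0\|_{\mathcal H}<\infty.
$$

*Let $V\geqslant1$ be any $P_0$-integrable Borel function. Then there are $h_1,\dots,h_M\in\mathcal H$, numbers $b_1,\dots,b_M$, and priors $\pi_0,\pi_1$ such that:*

*(i) Both priors are concentrated on mixtures $P$ of $P_0$ and a finitely supported distribution, with $\|P-P_0\|_{\mathcal H}\leqslant r$ and $PV\leqslant2P_0V$.*

*(ii) The function $\Phi(P)=\max_k(Ph_k-b_k)$ is at most $0$ under $\pi_0$ and at least $c_\tau r$ under $\pi_1$.*

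*(iii) $\mathrm{TV}\big(\int P^N\,d\pi_0,\int P^N\,d\pi_1\big)\leqslant\tau$.*

*Proof* Put $\alpha=10^{-4}$ and $L=2/\alpha$. Take $\theta$ from Lemma 3 with parameters $(\alpha,1/64,\tau/4)$. Choose an even integer $K\geqslant\max\{1/\alpha,16/(\theta\tau)\}$, and put $d=KN$. Jensen's inequality gives $R_d\geqslant R_N/K$ and $R_d\leqslant R_1\leqslant NR_N<\infty$.

*Step 1: choice of atoms.* For points $x_1,\dots,x_d$ with empirical distribution $\bar P$, let

$$
g=\mathrm E_G\Big\|\frac1d\sum_iG_i(\delta_{x_i}-\bar P)\Big\|_{\mathcal H}.
$$

Conditioning on the signs $\sigma_j$ of $G_{2j-1}-G_{2j}$ gives

$$
g\geqslant\frac1{d\sqrt\pi}\,\mathrm E_\sigma\Big\|\sum_{j\leqslant d/2}\sigma_j(\delta_{x_{2j-1}}-\delta_{x_{2j}})\Big\|_{\mathcal H}.
$$

Draw the $x_i$ independently from $P_0$. By symmetry the signs can be dropped, and Jensen's inequality gives

$$
\mathrm Eg\geqslant\frac{R_{d/2}}{2\sqrt\pi}\geqslant\frac{R_d}{2\sqrt\pi}>\frac{R_d}4.
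$$

We can therefore fix points with $g<\infty$ and

$$
12g\geqslant R_d+\|\bar P-P_0\|_{\mathcal H}+R_d\frac{\bar PV}{P_0V}.\tag{9}
$$

*Step 2: random weights.* Define

$$
t^h=\frac1d\big(h(x_i)-\bar Ph\big)_{i\leqslant d},\qquad w_i=1+G_i^+,\qquad\bar w=\frac1d\sum_iw_i,\qquad P_G=\frac1{d\bar w}\sum_iw_i\delta_{x_i}.
$$

The coordinates of $t^h$ sum to zero, so

$$
P_Gh-\bar Ph=\langle t^h,G^+\rangle/\bar w.\tag{10}
$$

For any nonempty set $S$ of these vectors and an independent copy $G'$ of $G$,

$$
\mathrm E\sup_{t\in S}\langle t,G^+\rangle\leqslant\mathrm E\sup_{t\in S}\langle t,G^+-G'^+\rangle\leqslant\mathrm E\sup_{t\in S}\langle t,G-G'\rangle=\sqrt2\,\mathcal G(S).\tag{11}
$$

The first inequality is Jensen's. For the second, insert independent signs and use $|G_i^+-G_i'^+|\leqslant|G_i-G_i'|$. The average over signs is convex and even in each coefficient, hence nondecreasing in its modulus.

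Let $A_*$ be the event

$$
\bar w\leqslant2,\qquad\sup_h\langle t^h,G^+\rangle\leqslant Lg,\qquad\frac1d\sum_iw_iV(x_i)\leqslant L\bar PV.
$$

We have $\mathrm Ew_i<1.4$ and $\operatorname{Var}w_i<0.35$. Chebyshev's inequality, Markov's inequality and (11) give $\mu(A_*)\geqslant1-3\alpha$.

*Step 3: choice of constraints.* Take a finite symmetric $T\subset\{t^h:h\in\mathcal H\}$ with $g/2\leqslant\mathcal G(T)\leqslant g$. For nonempty $S\subset T$, put $F_S=\max_{t\in S}\langle t,G^+\rangle$. Since $G=G^+-(-G)^+$ and $T=-T$, we have $\mathrm EF_T\geqslant g/4$.

Each $t\in T$ satisfies $\mathrm E|\langle t,G\rangle|\leqslant g$, so $\|t\|_2^2\leqslant2g^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_S\leqslant2g^2$. By Cantelli's inequality, each of the events

$$
\{F_S\geqslant\mathrm EF_S-g/32\},\qquad\{F_S\leqslant\mathrm EF_S+g/32\}\tag{12}
$$

has probability at least $1/2049>4\alpha$.

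Thus $A_1=A_*\cap\{F_T\geqslant g/5\}$ has measure at least $\alpha$. Apply Lemma 3 on $A_1$, with $X$ selecting a maximizer in $F_T$. We obtain $T'$ with $\mathcal G(T')\leqslant g/64$, and a distribution $\nu_1$ on $A_1$ under which $F_{T'}\geqslant g/5$.

By (11), $\mathrm EF_{T'}\leqslant g/32$. Hence (12) shows that $A_0=A_*\cap\{F_{T'}\leqslant g/16\}$ has measure at least $\alpha$. Lemma 3, applied to a constant map, gives a distribution $\nu_0$ on $A_0$. Both distributions satisfy $\mathrm{TV}(\Lambda_{\nu_i},\Lambda)\leqslant\tau/4$.

Let $h_1,\dots,h_M$ represent the vectors of $T'$. By (10) and $1\leqslant\bar w\leqslant2$,

$$
\max_k(P_Gh_k-\bar Ph_k)\ \begin{cases}\leqslant g/16&\text{under }\nu_0,\\ \geqslant g/10&\text{under }\nu_1.\end{cases}\tag{13}
$$

*Step 4: from counts to samples.* List each $x_i$ exactly $Y_i$ times, shuffle the list uniformly, and keep its first $N$ entries. This procedure does not use $G$. Conditionally on $G$ and on the list having at least $N$ entries, the result has law $P_G^N$.

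Given $G$, the length of the list is Poisson with mean at least $\theta KN$. By Chebyshev's inequality, it is less than $N$ with probability at most $4/(\theta K)\leqslant\tau/4$. Therefore

$$
\mathrm{TV}\Big(\int P_G^N\,d\nu_0,\int P_G^N\,d\nu_1\Big)\leqslant\tau.\tag{14}
$$

*Step 5: localization.* Put

$$
\lambda=\frac r{12K(L+1)g},\qquad b_k=(1-\lambda)P_0h_k+\lambda\bar Ph_k+\frac{\lambda g}{16}.
$$

Since $r\leqslant KR_d$, inequality (9) gives $\lambda<1$ and $\lambda L\bar PV\leqslant P_0V$. Let $\pi_i$ be the law of $P=(1-\lambda)P_0+\lambda P_G$ when $G\sim\nu_i$. On $A_*$,

$$
\|P-P_0\|_{\mathcal H}\leqslant\lambda(L+12)g\leqslant r,\qquad PV\leqslant P_0V+\lambda L\bar PV\leqslant2P_0V.
$$

This proves (i). By (13), $\Phi\leqslant0$ under $\pi_0$ and $\Phi\geqslant\lambda g/32$ under $\pi_1$. This proves (ii), with $c_\tau=1/(384K(L+1))$.

Finally, a sample from $P$ is obtained from a sample from $P_G$ by replacing each entry, with probability $1-\lambda$, by a fresh draw from $P_0$. So (14) implies (iii). ∎

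### 3.3 Local Minimax Optimality of the Robust Model

Fix $N$ and any $P_0\in\mathcal P_p(\Xi)$ that is not a point mass, and write $\rho=\rho_N(P_0)>0$. For a point mass, $\rho=0$ and there is nothing to estimate.

**Assumption 1** The set $Z_0$ and the functions $f$ and $h(\eta,\cdot,\xi)$ are convex, and $h(\eta,z,\cdot)\in\mathcal L(P_0,\rho)$ for all $\eta$ and $z$.

**Assumption 2** There are $z^\circ\in Z_0$ and $\Delta>0$ such that $\mathrm E_P[h(\eta,z^\circ,\xi)]\leqslant-\Delta$ for all $\eta\in\Gamma$ and $P\in\mathcal B(P_0,\rho)$. Moreover, $f(z^\circ)-\min_{Z_0}f\leqslant3\Delta$.

The last inequality only fixes the scale of the objective.

On an unbounded support, one could get a lower bound simply by hiding a little mass far away. To exclude this, fix any $P_0$-integrable Borel function $V\geqslant1$ and restrict the lower bound to

$$
\mathcal N=\{P\in\mathcal B(P_0,\rho):PV\leqslant2P_0V\}.
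$$

In particular, if $P_0$ satisfies the light-tail assumption of [4], we can require it uniformly on $\mathcal N$.

**Theorem 3** (*Local minimax optimality*) *Let $\beta,\tau\in(0,1)$.*

*(i) Suppose that Assumptions 1 and 2 hold with $\Delta\geqslant(7/\beta)^p\rho$, and take $\epsilon_N=3\rho/\beta$. For each $P\in\mathcal B(P_0,\rho)$, with probability at least $1-\beta$, every feasible point of (RP) is feasible for (SP) and*

$$
0\leqslant\widetilde J_N^*-J^*(P)\leqslant3(7/\beta)^p\rho.
$$

*(ii) There is $c>0$, depending only on $p$ and $\tau$, with the following property. For every $\Delta\geqslant2\rho$, some linear program in one variable satisfies Assumptions 1 and 2, and every estimator $\widetilde J$ based on $N$ samples has*

$$
\sup_{P\in\mathcal N}P^N\{|\widetilde J-J^*(P)|\geqslant c\rho\}\geqslant\frac{1-\tau}2.\tag{15}
$$

*For the same program, let $\widetilde z$ be any decision rule that is feasible with probability at least $1-\beta$ under each $P\in\mathcal N$. Then*

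$$
\sup_{P\in\mathcal N}P^N\{f(\widetilde z)-J^*(P)\geqslant c\rho\}\geqslant1-\beta-\tau.\tag{16}
$$

*The estimator and the rule may be randomized and may depend on $P_0$.*

*Proof* (i) Couple samples from $P$ and $P_0$ optimally, entry by entry. The expected distance between the two empirical distributions is at most $\rho$, so $\rho_N(P)\leqslant3\rho$. By Markov's inequality, $P\in\widetilde{\mathcal Q}_N$ with probability at least $1-\beta$. On this event, robust feasibility implies true feasibility.

On the same event, each $Q\in\widetilde{\mathcal Q}_N$ is within $6\rho/\beta$ of $P$ and within $7\rho/\beta$ of $P_0$. By Lemma 1(i), replacing $P$ by $Q$ changes each expected constraint by at most $e=(7/\beta)^p\rho$. If $z$ is feasible for (SP), convexity shows that $(1-e/\Delta)z+(e/\Delta)z^\circ$ is feasible for (RP). Its cost is at most $f(z)+3e$.

(ii) Choose a countable dense subset of $\mathcal P_p(\Xi)$. For each of its members, take a function from Lemma 1(ii) with $r=\rho$. Let $\mathcal H$ consist of these functions and their negatives. By Lemma 1(i), $\|Q-P_0\|_{\mathcal H}$ is continuous in $Q$. Hence for every $Q$, with $s=W_p(Q,P_0)$,

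$$
a_ps\min\{1,s/\rho\}^{p-1}\leqslant\|Q-P_0\|_{\mathcal H}\leqslant s\max\{1,s/\rho\}^{p-1}.\tag{17}
$$

Put $\widetilde W=W_p(\widetilde P_N,P_0)$, for samples from $P_0$. Since $\mathrm E\widetilde W^p<\infty$, we have $R_N<\infty$. Also,

$$
R_N\geqslant a_p2^{1-p}\,\mathrm E\big[\widetilde W\,\mathbf 1\{\widetilde W\geqslant\rho/2\}\big]\geqslant a_p2^{-p}\rho.
$$

Apply Theorem 2 with $r=a_p2^{-p}\rho$. By (17), $\|P-P_0\|_{\mathcal H}\leqslant r$ implies $W_p(P,P_0)<\rho$. Both priors are therefore concentrated on $\mathcal N$. Consider

$$
\min_{z\in[-\Delta,2\Delta]}z\quad\text{s.t.}\quad\mathrm E_P[h_k(\xi)-b_k-z]\leqslant0,\quad k=1,\dots,M.\tag{18}
$$

The function $\Phi$ is 1-Lipschitz on $\mathcal B(P_0,\rho)$ and takes both nonpositive and positive values there. So $|\Phi|\leqslant2\rho$ on that ball. It follows that $J^*=\Phi$ there, and both assumptions hold with $z^\circ=2\Delta$.

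Set $c=c_\tau a_p2^{-p-1}$. Then $J^*\leqslant0$ under $\pi_0$ and $J^*\geqslant2c\rho$ under $\pi_1$. The two error probabilities of the test $\{\widetilde J\geqslant c\rho\}$ sum to at least $1-\tau$, which gives (15).

Under $\pi_1$, feasibility forces $\widetilde z\geqslant2c\rho$ with probability at least $1-\beta$. The same event has probability at least $1-\beta-\tau$ under $\pi_0$, which gives (16). ∎

The loss in (16) applies to every rule with a feasibility guarantee. In the worst case over problems, the price of robustness of (RP) is therefore unavoidable up to a constant.

## 4 Consequences for Lipschitz Constraints

In this section $p=1$, so the regularity condition in Assumption 1 means that the constraints are 1-Lipschitz in $\xi$.

### 4.1 A Radius Computed from the Data

The radius in Theorem 3(i) depends on $P_0$. On a bounded support, a standard sample splitting argument removes this dependence.

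**Proposition 1** *Let $\Xi$ have diameter $D$, and let $N$ be even. Let $\widetilde d$ be the $W_1$ distance between the empirical distributions of the two halves of the sample, and put*

$$
t=3D\sqrt{\frac{\log(1/\beta)}{2N}},\qquad\widetilde\epsilon_N=\widetilde d+t.
$$

*For every $P$, the ball $\mathcal B(\widetilde P_N,\widetilde\epsilon_N)$ contains $P$ with probability at least $1-\beta$, and $\mathrm E\widetilde\epsilon_N\leqslant4\rho_N(P)+t$.*

*Proof* The distance $W_1$ comes from a norm. Jensen's inequality and the triangle inequality give

$$
\rho_N(P)\leqslant\rho_{N/2}(P)\leqslant\mathrm E\widetilde d\leqslant2\rho_{N/2}(P)\leqslant4\rho_N(P).
$$

Thus $W_1(\widetilde P_N,P)-\widetilde d$ has nonpositive mean. Changing one observation changes it by at most $3D/N$. By the bounded differences inequality, it exceeds $t$ with probability at most $\beta$. ∎

On the coverage event, the proof of Theorem 3(i) bounds the optimality gap by $6\widetilde\epsilon_N$ whenever $2\widetilde\epsilon_N\leqslant\Delta$. If $P$ is not a point mass, the central limit theorem gives $\liminf_N\sqrt N\rho_N(P)>0$. So, for fixed $\beta$, this one rule has expected radius of the optimal order in $N$ at every such $P$.

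### 4.2 One Problem for All Sample Sizes

Problem (18) depends on $N$. With countably many constraints, a single problem can be hard for all large $N$. Let $\Xi=[0,1]^m$ with the Euclidean norm, and put

$$
r_N=\begin{cases}N^{-1/2},&m=1,\\(\log N/N)^{1/2},&m=2,\\N^{-1/m},&m\geqslant3.\end{cases}
$$

It is known that $\rho_N(P)\leqslant C_mr_N$ for all $P$ and $N\geqslant2$, and that the uniform distribution attains this order [5,26,27].

**Corollary 1** *There is a linear program in one variable, with countably many constraints that are 1-Lipschitz in $\xi\in[0,1]^m$, such that for some $c_m>0$ and all large $N$,*

$$
\inf_{\widetilde J}\ \sup_{P\in\mathcal P_1(\Xi)}P^N\{|\widetilde J-J^*(P)|\geqslant c_mr_N\}\geqslant\frac13.
$$

*For this program, (RP) with $\epsilon_N=C_mr_N/\beta$ has error at most $2\epsilon_N$ with probability at least $1-\beta$, for every $P$.*

*Proof* Let $P_0$ be uniform on $[0,1/2]^m$ and put $\varrho_k=\rho_{2^k}(P_0)$. Apply Theorem 3(ii) on this smaller cube, with $2^k$ samples and $\tau=1/3$. After absorbing the right-hand sides, we obtain functions $\Phi_k(Q)=\max_jQh_{kj}$, where each $h_{kj}$ is 1-Lipschitz. They satisfy

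$$
|\Phi_k(Q)|\leqslant W_1(Q,P_0)+\varrho_k.\tag{19}
$$

Let $\mathbf e=(1,\dots,1)$. For $k\geqslant2$, define on $[0,1]^m$

$$
g_{kj}(\xi)=2h_{kj}\big((\xi-\mathbf e/2)^+\big)-h_{kj}(0)+\frac{4\min\{\xi_1,1/2\}-1}k-\frac1{k^2}.
$$

These functions are 4-Lipschitz. For $l\geqslant2$, let $P^{Q,l}$ be the equal mixture of $\delta_{\mathbf e/l}$ and the translate of $Q$ by $\mathbf e/2$. Direct calculation gives

$$
P^{Q,l}g_{kj}=Qh_{kj}+l^{-2}-(k^{-1}-l^{-1})^2.
$$

Since $\varrho_k$ decays geometrically, there is $k_0\geqslant2$ such that $(k^{-1}-l^{-1})^2\geqslant\varrho_k+3\varrho_l$ for all distinct $k,l\geqslant k_0$. By (19), for $l\geqslant k_0$ and $Q\in\mathcal B(P_0,\varrho_l)$,

$$
\sup_{k\geqslant k_0,\ j}P^{Q,l}g_{kj}=\Phi_l(Q)+l^{-2}.
$$

Now minimize $z$ over a sufficiently large interval, subject to $\mathrm E_P[g_{kj}/4]\leqslant z$ for all $k\geqslant k_0$ and all $j$. Given $N$, choose $l$ with $2^{l-1}<N\leqslant2^l$. A sample of size $N$ from $P^{Q,l}$ can be simulated from $2^l$ samples from $Q$. Thus an estimator of the optimal value yields an estimator of $\Phi_l(Q)$ with four times its error. Since $\varrho_l$ has order $r_N$, the lower bound follows from (15).

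For the upper bound, the ball covers $P$ with probability at least $1-\beta$. On that event, each robust constraint exceeds the true one by at most $2\epsilon_N$. ∎

## 5 Conclusion

For convex programs with arbitrary countable families of constraints, the Wasserstein distance from the empirical to the true distribution governs both safety and accuracy. It determines the smallest radius that keeps the robust solution feasible within a factor of two. Under Assumptions 1 and 2, its expectation is the local minimax error, up to constants depending only on the order and the confidence level. Both conclusions hold at every distribution with a finite $p$-th moment.

These are worst-case statements over problems. The hard programs are constructed for the purpose, and they do not rule out smaller radii or faster rates for structured families such as univariate dominance constraints. We have not matched the dependence on $\beta$ in Theorem 3, and we do not know whether Theorem 2 holds without symmetry of the class.

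## References

[1] Dentcheva, D., Ruszczyński, A.: Optimization with stochastic dominance constraints. SIAM J. Optim. **14**(2), 548–566 (2003)

[2] Noyan, N., Rudolf, G.: Optimization with stochastic preferences based on a general class of scalarization functions. Oper. Res. **66**(2), 463–486 (2018)

[3] Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. Math. Program. **171**, 115–166 (2018)

[4] Mei, Y., Chen, Z.-P., Ji, B.-B., Xu, Z.-J., Liu, J.: Data-driven stochastic programming with distributionally robust constraints under Wasserstein distance: asymptotic properties. J. Oper. Res. Soc. China **9**, 525–542 (2021)

[5] Fournier, N., Guillin, A.: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields **162**, 707–738 (2015)

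[6] Blanchet, J., Kang, Y., Murthy, K.: Robust Wasserstein profile inference and applications to machine learning. J. Appl. Probab. **56**(3), 830–857 (2019)

[7] Gao, R.: Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. Oper. Res. **71**(6), 2291–2306 (2023)

[8] Azizian, W., Iutzeler, F., Malick, J.: Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076 (2023)

[9] Le, T., Malick, J.: Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981 (2024)

[10] Van Parys, B.P.G., Mohajerin Esfahani, P., Kuhn, D.: From data to decisions: distributionally robust optimization is optimal. Manag. Sci. **67**(6), 3387–3402 (2021)

[11] Yang, H., Yuan, M.: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007 (2026)

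[12] Abronin, V., Gasnikov, A., Dvinskikh, D.: Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946 (2026)

[13] Liang, T.: On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324 (2019)

[14] Niles-Weed, J., Rigollet, P.: Estimation of Wasserstein distances in the spiked transport model. Bernoulli **28**(4), 2663–2688 (2022)

[15] Blanchard, G., Carpentier, A., Gutzeit, M.: Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. Electron. J. Stat. **12**(2), 3713–3735 (2018)

[16] Koltchinskii, V., Zhilova, M.: Efficient estimation of smooth functionals in Gaussian shift models. Ann. Inst. Henri Poincaré Probab. Stat. **57**(1), 351–386 (2021)

[17] Goldreich, O., Goldwasser, S., Ron, D.: Property testing and its connection to learning and approximation. J. ACM **45**(4), 653–750 (1998)

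[18] Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer, Heidelberg (2014)

[19] Wyner, A.D.: The common information of two dependent random variables. IEEE Trans. Inf. Theory **21**(2), 163–179 (1975)

[20] Cuff, P.: Distributed channel synthesis. IEEE Trans. Inf. Theory **59**(11), 7071–7096 (2013)

[21] Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)

[22] Peyre, R.: Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM Control Optim. Calc. Var. **24**(4), 1489–1501 (2018)

[23] Gao, R., Kleywegt, A.: Distributionally robust stochastic optimization with Wasserstein distance. Math. Oper. Res. **48**(2), 603–655 (2023)

[24] Ahlswede, R., Gács, P.: Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab. **4**(6), 925–939 (1976)

[25] Rio, E.: Moment inequalities for sums of dependent random variables under projective conditions. J. Theor. Probab. **22**, 146–163 (2009)

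[26] Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)

[27] Bobkov, S.G., Ledoux, M.: A simple Fourier analytic proof of the AKT optimal matching theorem. Ann. Appl. Probab. **31**(6), 2567–2584 (2021)
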